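\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Non-Convex Learning from $\eps^{-2-o(1)}$ Offloaded Data Points with a Known Loss, Polynomial-Length Data, and Unrestricted Edge Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many data points end devices must offload to an edge server for the server to find an $\eps$-stationary point of their global non-convex loss. We assume that the server knows the loss function and has unrestricted computation, that a data point has $b$ bits, and that per-point gradients have variance at most $\sigma^2$ and differ from one another by at most $M$. We prove that $(1+\sigma^2/\eps^2)\,(bM/\eps)^{o(1)}$ randomly chosen points suffice. The bound does not depend on the model dimension, the smoothness of the loss, or the initial loss gap. Since $\Omega(\sigma^2/\eps^2)$ points are necessary, complete training needs only a subpolynomial factor more data than estimating one gradient. For $b$ and $M$ polynomial in $1/\eps$, the rate is $\eps^{-2-o(1)}$, compared with $\eps^{-4}$ for stochastic gradient descent and $\eps^{-3}$ for variance reduction. The result extends to bounded real-valued data when the gradient is Lipschitz in the data. We also show that any known deterministic routine that adaptively requests $T$ bounded averages to within $\alpha$ can be emulated, with constant success probability, from $\alpha^{-2}(bT/\alpha)^{o(1)}$ points. The proofs rest on an entropy inequality: information carried by each of logarithmically many batches is also carried by a fresh sample. Our schemes are information-theoretic, and we do not claim that they are computationally efficient.
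\end{abstract}

\section{Introduction}
\noindent Devices at the network edge collect more data than they can process, while nearby edge servers have computation to spare. Conventional federated learning (FedL) uses these servers only to average local models. Ganguly \emph{et al.}~\cite{cefl} proposed cooperative edge-assisted FedL ({\tt CE-FL}), in which user equipments (UEs) offload some of their data through base stations (BSs) to data centers (DCs), and the DCs take part in training. Their formulation weighs the delay and energy of offloading against a bound on the squared gradient norm of the global loss.

That bound is derived for a variant of stochastic gradient descent (SGD), so it describes the value of an offloaded point to one algorithm. We consider the underlying question: \emph{if computation at the DC is abundant, how much data has to be offloaded?}

\subsection{Motivations and Challenges}
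Estimating the gradient at one fixed model to accuracy $\eps$ takes about $\sigma^2/\eps^2$ points. A DC that stores these points would like to use them for the entire training process. It faces three challenges.
\begin{enumerate}[label=(C\arabic*)]
\item The model depends on the stored points, so their gradients stop being representative. For non-convex losses, a stationary point of the empirical loss can be far from stationary for the global loss. Drawing new points at every step avoids this, but costs $\eps^{-4}$ or $\eps^{-3}$ points.
\item The usual safeguards are expensive. Uniform convergence pays polynomially in the model dimension. Differential privacy pays polynomially in the number of queries or in the length of a data point.
\item The DC knows the loss, so it can evaluate gradients on data points that it has never received. Moreover, data points have bounded length or, as in the local data variability assumption of~\cite{cefl}, nearby points have nearby gradients. Oracle-based analyses do not use this structure.
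\end{enumerate}
We show that the structure in (C3) overcomes (C1) at a far smaller price than those in (C2). In our scheme, single-offload learning ({\tt SOL}), the DC turns the offloaded points into a synthetic data distribution and trains on it. The synthetic distribution is chosen so that its gradient is accurate at the model that this training returns.

\subsection{Related Work}
\textbf{Non-Convex Stochastic Optimization.} For smoothness $L$ and initial gap $\Delta$, SGD uses $O(L\Delta\sigma^2/\eps^4)$ points for small $\eps$~\cite{ghadimi}. Under mean-squared smoothness, variance reduction uses $O(L\Delta\sigma/\eps^3+\sigma^2/\eps^2)$~\cite{spider}. Both rates are optimal for stochastic first-order oracles~\cite{arjevani}, and a query lower bound of order $\eps^{-3}$, up to logarithms, persists when samples may be reused~\cite{chen}. A recent method that reuses each mini-batch also attains $\eps^{-3}$~\cite{prox}. Foster \emph{et al.}~\cite{foster} separated sample complexity from oracle complexity and showed that $\widetilde O(\sigma^2/\eps^2)$ samples suffice for \emph{convex} losses. Arora \emph{et al.}~\cite{arora} note the gap between the two notions for non-convex losses. Uniform convergence of gradients attains the exponent $2$ with a factor of the model dimension~\cite{mei}. Our result does not conflict with the oracle lower bounds, which hide the loss from the algorithm and count its evaluations.

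\textbf{Adaptive Data Analysis.} The closest general results on data reuse answer $T$ adaptive statistical queries~\cite{kearns} to within $\alpha$ from $\widetilde O(\sqrt T/\alpha^2)$ or $\widetilde O(\sqrt b\,\log T/\alpha^3)$ samples~\cite{dwork,bassily,pmw}. A polynomial dependence is unavoidable against an analyst who holds secret information about the distribution~\cite{steinke}. Elder~\cite{elder} asked whether this remains so when the analyst has no such advantage, and exhibited obstacles for a broad class of curators. Nissim \emph{et al.}~\cite{nissim} proved hardness in a related model for efficient mechanisms, under public-key assumptions. A training routine run by the DC has no secret information. We show that in this case the dependence on both $T$ and $b$ is subpolynomial.

\textbf{FedL with Offloaded or Synthetic Data.} Synthetic data has been used to compress model updates~\cite{goetz}, and~\cite{cefl} raises the possibility of reproducing UE data at the DCs. We bound the amount of real data from which a synthetic distribution adequate for training can be built.

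\textbf{Origins of the Techniques.} Conditioning to reduce correlation is the idea of the pinning lemma~\cite{montanari,rt}. Entropy-decrement arguments for obtaining concentration appear in~\cite{austin}. Our potential is an information bottleneck Lagrangian~\cite{tishby}, related to strong data processing constants~\cite{agkn}. The use of conditionally independent copies in entropy inequalities goes back to~\cite{zy}. Whether resampling preserves redundant information was considered in an informal note by Wentworth and Lorell~\cite{wl}. To our knowledge, the inequality of Lemma~\ref{lem:transfer} and the multi-scale construction built on it are new.

\subsection{Outline and Summary of Contributions}
All of the following results allow the DC unrestricted computation.
\begin{itemize}[leftmargin=4mm]
\item For a known loss on $b$-bit data, with gradient variance $\sigma^2$ and gradient differences at most $M$, we show that $(1+\sigma^2/\eps^2)(bM/\eps)^{o(1)}$ points suffice for $\eps$-stationarity (Theorem~\ref{thm:main}). This is optimal up to the subpolynomial factor (Proposition~\ref{prop:lower}).
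\item We extend the bound to bounded real-valued data with gradients that are Lipschitz in the data. The dependence on the data dimension is subpolynomial (Corollary~\ref{cor:real}).
\item We emulate any known deterministic routine with $T$ bounded scalar aggregations on $b$-bit data, at a cost subpolynomial in $T$ and $b$ (Theorem~\ref{thm:sq}).
\item We derive these results from a Bayesian statement. For any finitely supported prior, there is a summary of the sample that remains accurate for quantities chosen after the summary has been seen (Theorem~\ref{thm:summary}).
\end{itemize}
Sec.~\ref{sec:model} gives the model, Sec.~\ref{sec:results} states the learning guarantees, and Sec.~\ref{sec:design} describes the construction. All proofs are in the appendices.

\section{System Model and Machine Learning Task}\label{sec:model}
\subsection{Network Architecture and Data Offloading}
Each UE holds a finite dataset of points from a domain $\X$. Except in Corollary~\ref{cor:real}, $|\X|\le 2^b$ for some $b\ge1$. Let $\Pi$ be the set of distributions on $\X$, and let $P\in\Pi$ be the distribution of a uniformly chosen point of the pooled data. The datasets are fixed during offloading and may differ arbitrarily across UEs.

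To offload one point, the DC selects a UE with probability proportional to its dataset size. That UE sends a uniformly chosen local point through a BS. Repeating this $n$ times independently gives the DC $n$ i.i.d.\ draws from $P$. The data traffic on the uplink is $nb$ bits, and our goal is to minimize $n$. We use nothing else about $P$, so it may equally be a population distribution.

\subsection{Machine Learning Task}
Let $f(\bx;\xi)$ be the loss of model $\bx\in\R^d$ on point $\xi$. For $Q\in\Pi$ and a function $g$ on $\X$, write $Qg=\sum_{\xi}Q(\xi)g(\xi)$, and define
\begin{equation}
F_Q(\bx)=\sum_{\xi\in\X}Q(\xi)f(\bx;\xi).
\end{equation}
The global loss is $F_P$. The DC must output $\hat\bx$ with $\E\|\nabla F_P(\hat\bx)\|^2\le\eps^2$, where $\|\cdot\|$ is the Euclidean norm.

\subsection{{\tt SOL} Overview}
A \emph{solver} is any map $\mathsf{x}:\Pi\to\R^d$. For example, $\mathsf{x}(Q)$ may be the result of running full-batch gradient descent on $F_Q$ for any number of steps. We require no continuity or stability of this map. {\tt SOL} has three steps.
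\begin{enumerate}[leftmargin=5mm]
\item \emph{Offloading:} The UEs send $n$ random points to the DC.
\item \emph{Synthesis:} The DC applies a randomized \emph{synthesis rule} to these points and obtains $Q\in\Pi$.
\item \emph{Training:} The DC outputs $\hat\bx=\mathsf{x}(Q)$.
\end{enumerate}
The synthesis rule may depend on the loss, the solver, and the parameters below, but not on $P$. The UEs compute no gradients.

\section{ML Performance Analysis of {\tt SOL}}\label{sec:results}
\noindent Our analysis uses three assumptions.
\begin{assumption}[Known Loss]\label{as:known}
The DC knows $\X$ and $f$, and its computation is unrestricted. For each $\xi$, the function $f(\cdot;\xi)$ is differentiable and bounded below.
\end{assumption}
\begin{assumption}[Bounded Data Variability]\label{as:range}
For a known $M$, $\|\nabla f(\bx;\xi)-\nabla f(\bx;\xi')\|\le M$ for all $\bx\in\R^d$ and $\xi,\xi'\in\X$.
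\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
For a known $\sigma\le M$, $\E_{\xi\sim P}\|\nabla f(\bx;\xi)-\nabla F_P(\bx)\|^2\le\sigma^2$ for all $\bx\in\R^d$.
\end{assumption}
For $z\ge1$, define
\begin{equation}\label{eq:gamma}
\Lambda(z)=3+\ln z,\qquad \Gamma(z)=\exp\Big(C\sqrt{\Lambda(z)\ln\Lambda(z)}\Big),
\end{equation}
where $C$ is a universal constant whose value may differ between statements. Then $\Gamma(z)=z^{o(1)}$ as $z\to\infty$. Our main result is the following (proof in Appendix~\ref{app:main}).

\begin{theorem}[General Performance of {\tt SOL}]\label{thm:main}
Let $|\X|\le2^b$, let Assumptions~\ref{as:known} and~\ref{as:range} hold, and let $0<\eps\le M$. For every solver $\mathsf{x}$ there is a synthesis rule using
\begin{equation}\label{eq:n}
n\le\Big(1+\frac{\sigma^2}{\eps^2}\Big)\,\Gamma\Big(\frac{bM}{\eps}\Big)
\end{equation}
points such that, for every $P$ satisfying Assumption~\ref{as:var},
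\begin{equation}\label{eq:gap}
\E\big\|\nabla F_P(\mathsf{x}(Q))-\nabla F_Q(\mathsf{x}(Q))\big\|^2\le\eps^2/4 .
\end{equation}
Moreover, solvers with $\|\nabla F_Q(\mathsf{x}(Q))\|\le\eps/2$ for all $Q$ exist. With any such solver, {\tt SOL} achieves $\E\|\nabla F_P(\hat\bx)\|^2\le\eps^2$.
\end{theorem}

The first factor in~\eqref{eq:n} is the cost of estimating one gradient. The second is the full price of choosing the model from the data. The model dimension, the smoothness, and the initial gap do not appear: they affect how long the solver runs, but not how much data it needs. Differences among the UEs enter only through the pooled variance $\sigma^2$.

We next treat real-valued data (proof in Appendix~\ref{app:cor}). Condition~\eqref{eq:theta} below is the local data variability condition of~\cite{cefl}, with one difference. We impose it on the whole data domain, whereas~\cite{cefl} imposes it on each local dataset.

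\begin{corollary}[Real-Valued Data]\label{cor:real}
Let $\X\subset\R^q$ lie in a ball of radius $\rho$, let Assumption~\ref{as:known} hold, and suppose that
\begin{equation}\label{eq:theta}
\|\nabla f(\bx;\xi)-\nabla f(\bx;\xi')\|\le\Theta\|\xi-\xi'\|,\qquad\forall\bx\in\R^d,\ \xi,\xi'\in\X .
\end{equation}
Suppose that the pooled data satisfies $\E\|\xi-\E\xi\|^2\le\tilde\sigma^2$, where $\Theta$, $\rho$, and $\tilde\sigma\le\rho$ are known. Then, for $0<\eps\le\Theta\rho$, the DC can achieve $\E\|\nabla F_P(\hat\bx)\|^2\le\eps^2$ from
\[
n\le\Big(1+\frac{\Theta^2\tilde\sigma^2}{\eps^2}\Big)\,\Gamma\Big(\frac{q\Theta\rho}{\eps}\Big)
\]
offloaded points.
\end{corollary}

The factor $\sigma^2/\eps^2$ is necessary. Bounds of this kind are standard~\cite{foster,arjevani}. Appendix~\ref{app:cor} gives the short argument under our assumptions.

\begin{proposition}[Necessary Offloading]\label{prop:lower}
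Let $0<\eps\le\sigma/8$. There is a loss satisfying Assumptions~\ref{as:known} and~\ref{as:range} with $b=d=1$ and $M=2\sigma$ for which the following holds. Any scheme that achieves $\E\|\nabla F_P(\hat\bx)\|^2\le\eps^2$ from $n$ i.i.d.\ points, for all $P$ satisfying Assumption~\ref{as:var}, has $n\ge\sigma^2/(64\eps^2)$.
\end{proposition}

\begin{remark}
Fix $\sigma$ and let $\eps\to0$. If $b$ and $M$ are at most polynomial in $1/\eps$, the worst-case number of random points needed is $\eps^{-2-o(1)}$. By~\eqref{eq:n}, a lower bound of order $\eps^{-2-c}$ with $c>0$ is possible for a known loss only if $\ln(bM)=\Omega\big(\ln^2(1/\eps)/\ln\ln(1/\eps)\big)$, however large the model is.
\end{remark}

The same construction applies beyond stationarity. A \emph{$T$-step routine} is a deterministic procedure that, at each step $t\le T$, selects a function $g_t:\X\to[0,1]$ from the earlier answers $a_1,\dots,a_{t-1}$ and receives an answer $a_t$. In FedL, $a_t$ would come from a global aggregation of $g_t$ over the UEs. The next result removes all of these aggregations (proof in Appendix~\ref{app:sq}).

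\begin{theorem}[Emulation of Global Aggregations]\label{thm:sq}
Let $|\X|\le2^b$ and $\alpha,\delta\in(0,1)$. For every $T$-step routine there is a randomized rule, depending on the routine, with the following property. For every $P\in\Pi$, from
\[
n\le\alpha^{-2}\,\Gamma\Big(\frac{bT}{\alpha\delta}\Big)
\]
i.i.d.\ points it produces an execution $(g_1,a_1,\dots,g_T,a_T)$ of the routine that satisfies $\max_t|a_t-Pg_t|\le\alpha$ with probability at least $1-\delta$.
\end{theorem}

\section{Design of the Synthesis Rule in {\tt SOL}}\label{sec:design}
\noindent We first let $P$ be random, with a known prior of finite support in $\Pi$. A minimax argument (Lemma~\ref{lem:minimax}) later removes the prior. A \emph{fresh sample} consists of points that, given $P$, are i.i.d.\ from $P$ and independent of all variables introduced before it. An \emph{$n$-point summary} is a finite-valued randomized function of $n$ points drawn i.i.d.\ from $P$.

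We seek a summary $B$ that leaves little to be learned from a small fresh sample. An ideal observer with access to $P$ could supply the missing information directly. The difficulty is to imitate this observer from few samples, because an imitation may encode accidents of the samples that it uses.

\textbf{Transfer of Redundant Information.} The following inequality controls these accidents (proof in Appendix~\ref{app:transfer}).

\begin{lemma}[Redundancy Transfer]\label{lem:transfer}
Let $V=(W_1,\dots,W_k)$ and $V'=(W_1',\dots,W_k')$ consist of $2k$ finite-valued blocks that are i.i.d.\ given $P$. Let $Y$ be a finite-valued randomized function of $V$. Then
\begin{equation}\label{eq:transfer}
I(Y;V\mid V')\le\frac12\sum_{j=1}^k I(Y;V\mid W_j)+2^{1-k}H(V).
\end{equation}
\end{lemma}

Thus, if each block alone contains nearly all that $Y$ says about $V$, so does the fresh sample $V'$. The length of the data enters only through the last term, which is negligible once $k$ exceeds $\log_2H(V)$ by a margin. This is why our bounds depend so weakly on $b$.

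\textbf{Potentials at Multiple Scales.} Fix integers $k\ge2$ and $m,s\ge1$. For $0\le i\le m$, set
\begin{equation}\label{eq:scales}
r_i=k^{m+i}s,\qquad A_i=k^{m-i},\qquad \tau=2^{1-k}k^{2m}sb .
\end{equation}

\begin{definition}[Value and Potential]
For finite-valued $B$ and $Z$ jointly distributed with $P$, and a fresh sample $W$ of size $r_i$, let
\begin{equation}\label{eq:val}
\val_i(Z\mid B)=I(Z;P\mid B)-A_i\,I(Z;P\mid B,W),\qquad \Phi_i(B)=\sup_Z\ \val_i(Z\mid B).
\end{equation}
The supremum is over all finite-valued randomized functions $Z$ of $(P,B)$.
\end{definition}

The potential $\Phi_i(B)$ measures the information about $P$ that $B$ lacks and that $r_i$ fresh points almost entirely contain. The variable $Z$ is the ideal observer's message, and the DC cannot generate it. The DC can, however, draw from the posterior of $Z$. By Lemma~\ref{lem:transfer}, this preserves the value at the cost of moving up one scale (proof in Appendix~\ref{app:step}).

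\begin{lemma}[Resampling Step]\label{lem:step}
Let $1\le i\le m$, let $B$ and $Z$ be as above, and let $V$ be a fresh sample of size $r_i$. Using independent randomness, draw $Y$ from the conditional law of $Z$ given $(B,V)$. Then
\[
\val_i(Y\mid B)\ge\val_{i-1}(Z\mid B)-\tau .
\]
\end{lemma}

\textbf{Construction of the Summary.} Appending $Y$ to $B$ lowers $\Phi_i$ by almost $\Phi_{i-1}(B)$. Within $K$ such steps, $\Phi_{i-1}$ must therefore fall to about $1/K$ times the initial value of $\Phi_i$. We then move down one scale. Algorithm~\ref{alg} gives the procedure. Each potential is a number determined by the joint law of $(P,B)$, so the choices in lines 5 and 9 do not depend on the realized sample.

\begin{algorithm}[h]
\caption{Construction of a reusable summary}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the prior and integers $k,m,s,K$. Let $B$ be constant.
\FOR{$i=m,m-1,\dots,1$}
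\STATE $B^{0}\leftarrow B$
\FOR{$j=0,\dots,K-1$}
\STATE Choose a channel $(P,B^j)\mapsto Z$ with $\val_{i-1}(Z\mid B^j)\ge\Phi_{i-1}(B^j)-\tau$
\STATE Take $r_i$ unused points $V$ and draw $Y$ from the law of $Z$ given $(B^j,V)$
\STATE $B^{j+1}\leftarrow(B^j,Y)$
\ENDFOR
\STATE $B\leftarrow B^j$ for an index $j<K$ that minimizes $\Phi_{i-1}(B^j)$
\ENDFOR
\STATE \textbf{Output:} $B$
\end{algorithmic}
\end{algorithm}

The output has the following property (proof in Appendix~\ref{app:summary}).

\begin{theorem}[Reusable Summary]\label{thm:summary}
Let $|\X|\le2^b$, let $s\ge1$ be an integer, and let $\eta\in(0,1]$. There are integers $A\ge1$ and $n\le s\,\Gamma(sb/\eta)$, depending only on $(s,b,\eta)$, such that every finitely supported prior admits an $n$-point summary $B$ with the following property.

Let $\theta=\theta(P,B)$ take values in a Euclidean space, and suppose that for each value of $B$ the range of $\theta(\cdot,B)$ has diameter at most $M$. Let $\hat\theta=\hat\theta(W,B)$ be any estimator, where $W$ is a fresh sample of size $As$. Then
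\begin{equation}\label{eq:summary}
\E\big\|\theta-\E[\theta\mid B]\big\|^2\le 3A\,\E\|\theta-\hat\theta\|^2+5M^2\eta .
\end{equation}
\end{theorem}

When $\theta$ is a mean and $\hat\theta$ is the empirical mean, the factor $A$ cancels. Up to a constant factor and the term $5M^2\eta$, the summary is then as accurate as $s$ fresh points, although $\theta$ may be chosen after seeing $B$. For a given prior, the synthetic distribution of {\tt SOL} is $Q=\E[P\mid B]$.

\section{Conclusion and Future Work}
\noindent We showed that a DC that knows the loss and has unrestricted computation can find a stationary point from nearly as few points as it needs to estimate one gradient. The overhead is subpolynomial in the length of a data point and in $M/\eps$. Three questions remain. First, the synthesis rule is obtained by an existence argument, and we give no bound on its running time. Second, we do not know whether $\Gamma$ can be replaced by a polylogarithm, and our constants are too large for a numerical evaluation to be informative. Third, we treated fixed datasets, and maintaining a reusable summary under the concept drift of~\cite{cefl} is left open.

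\begin{thebibliography}{99}
\bibitem{cefl} B. Ganguly, S. Hosseinalipour, K. T. Kim, C. G. Brinton, V. Aggarwal, D. J. Love, and M. Chiang, ``Multi-edge server-assisted dynamic federated learning with an optimized floating aggregation point,'' arXiv:2203.13950, 2022.
\bibitem{ghadimi} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, 2013.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' arXiv:1912.02365, 2019.
\bibitem{chen} Q. Chen \emph{et al.}, ``Matching complexity for second-order stationary point with sample reuse,'' arXiv:2610.16832, 2026.
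\bibitem{prox} ``Implicit variance reduction via algorithmic stability: Minibatch-prox for nonconvex stochastic optimization,'' arXiv:2612.46078.
\bibitem{foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' in \emph{COLT}, 2019.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, and E. Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' arXiv:2206.00846, 2022.
\bibitem{mei} S. Mei, Y. Bai, and A. Montanari, ``The landscape of empirical risk for nonconvex losses,'' \emph{Ann. Statist.}, 2018.
\bibitem{kearns} M. Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, 1998.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{STOC}, 2015.
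\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, ``Algorithmic stability for adaptive data analysis,'' in \emph{STOC}, 2016.
\bibitem{pmw} M. Hardt and G. N. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' in \emph{FOCS}, 2010.
\bibitem{steinke} T. Steinke and J. Ullman, ``Interactive fingerprinting codes and the hardness of preventing false discovery,'' in \emph{COLT}, 2015.
\bibitem{elder} S. Elder, ``Challenges in Bayesian adaptive data analysis,'' arXiv:1604.02492, 2016.
\bibitem{nissim} K. Nissim, U. Stemmer, and E. Tsfadia, ``Adaptive data analysis in a balanced adversarial model,'' in \emph{NeurIPS}, 2023.
\bibitem{goetz} J. Goetz and A. Tewari, ``Federated learning via synthetic data,'' arXiv:2008.04489, 2020.
\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, 2008.
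\bibitem{rt} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{SODA}, 2012.
\bibitem{austin} T. Austin, ``Measure concentration and the weak Pinsker property,'' \emph{Publ. Math. IH\'ES}, 2018.
\bibitem{tishby} N. Tishby, F. C. Pereira, and W. Bialek, ``The information bottleneck method,'' in \emph{Allerton}, 1999.
\bibitem{agkn} V. Anantharam, A. Gohari, S. Kamath, and C. Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133, 2013.
\bibitem{zy} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, 1998.
\bibitem{wl} J. Wentworth and D. Lorell, ``Resampling conserves redundancy (approximately),'' online note, 2025.
\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
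\end{thebibliography}

\appendices

\section{Notations Used in the Proofs}
Entropy $H$, mutual information $I$, and divergence $\mathrm{KL}$ are measured in nats. A sample of $r$ points has entropy at most $rb$. We use the chain rule, the data processing inequality, and the fact that conditioning does not increase entropy~\cite{ct}.

If $W$ is a fresh sample, then $I(Z;W\mid B,P)=0$. Expanding $I(Z;P,W\mid B)$ in two ways gives
\begin{equation}\label{eq:split}
I(Z;P\mid B)=I(Z;W\mid B)+I(Z;P\mid B,W).
\end{equation}
Hence, for $W$ of size $r_i$,
\begin{equation}\label{eq:val2}
\val_i(Z\mid B)=I(Z;W\mid B)-(A_i-1)\,I(Z;P\mid B,W).
\end{equation}
A constant $Z$ has value zero, and $A_i\ge1$. Therefore
\begin{equation}\label{eq:range}
0\le\Phi_i(B)\le r_ib .
\end{equation}
Applying the chain rule to both terms of~\eqref{eq:val} gives $\val_i((Y,Z)\mid B)=\val_i(Y\mid B)+\val_i(Z\mid (B,Y))$. The left side is at most $\Phi_i(B)$. Taking the supremum over $Z$ yields
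\begin{equation}\label{eq:drop}
\Phi_i((B,Y))\le\Phi_i(B)-\val_i(Y\mid B).
\end{equation}
Finally, replacing $z$ by a fixed polynomial in $z$, or multiplying $\Gamma(z)$ by a fixed power of $\Lambda(z)$, only changes the constant $C$ in~\eqref{eq:gamma}.

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
Take blocks $W_j^0,W_j^1,U_j$ for $1\le j\le k$, all i.i.d.\ given $P$. Let $\bW$ collect the $2k$ blocks $W_j^0,W_j^1$. Let $C_j=(U_1,\dots,U_j)$, with $C_0$ constant. For each $u\in\{0,1\}^k$, let $Y_u$ be the output of the channel $V\mapsto Y$ on input $(W_1^{u_1},\dots,W_k^{u_k})$. The channel randomness is independent across $u$ and independent of everything else.

For $0\le t\le k$, define
\[
\bY_t=(Y_u:\ u_j=0\text{ for all }j>t),
\]
which has $2^t$ entries. Put
\[
h=H(Y\mid V),\qquad L_j=I(Y;V\mid W_j)=H(Y\mid W_j)-h,\qquad e_t(j)=2^{-t}H(\bY_t\mid C_j)-h .
\]
Since $H(Y\mid V,V')=h$ and $H(\bY_k\mid\bW)=2^kh$, we have
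\begin{equation}\label{eq:ends}
e_0(k)=I(Y;V\mid V'),\qquad e_k(0)=2^{-k}I(\bY_k;\bW)\le2^{-k}H(\bW)\le2^{1-k}H(V).
\end{equation}

Fix $0\le t<k$ and $0\le j<k$. Write $\bY_{t+1}=(\bY_t,\bY_t')$, where $\bY_t'$ collects the entries with $u_{t+1}=1$. Let $W^*=W_{t+1}^1$. Every entry of $\bY_t'$ has $W^*$ among its inputs, and no entry of $\bY_t$ does. By the chain rule,
\begin{align}
H(\bY_{t+1}\mid C_j)&\ge H(\bY_t'\mid C_j)+H(\bY_t\mid\bY_t',C_j,W^*)\nonumber\\
&=\underbrace{H(\bY_t'\mid C_j)}_{(a)}+\underbrace{H(\bY_t\mid C_j,W^*)}_{(b)}-\underbrace{I(\bY_t;\bY_t'\mid C_j,W^*)}_{(c)}.\label{eq:abc}
\end{align}
Exchanging $W_{t+1}^0$ and $W_{t+1}^1$ shows that $(\bY_t',C_j)$ and $(\bY_t,C_j)$ have the same law. Hence
\[
(a)=H(\bY_t\mid C_j)\ge H(\bY_t\mid C_{j+1}).
\]
Since $W^*$ is not an input of $\bY_t$, the triple $(\bY_t,C_j,W^*)$ has the same law as $(\bY_t,C_j,U_{j+1})$. Hence
\[
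(b)=H(\bY_t\mid C_{j+1}).
\]
Each entry of $\bY_t'$ has conditional entropy $H(Y\mid W_{t+1})$ given $W^*$. Given $\bW$, these entries are independent of one another and of $(\bY_t,C_j)$. Hence
\[
(c)\le H(\bY_t'\mid W^*)-H(\bY_t'\mid\bY_t,C_j,\bW)\le2^tH(Y\mid W_{t+1})-2^th=2^tL_{t+1}.
\]
Substituting into~\eqref{eq:abc} and dividing by $2^{t+1}$ gives
\[
e_{t+1}(j)\ge e_t(j+1)-\tfrac12L_{t+1}.
\]
Take $j=k-t-1$ and sum over $t=0,\dots,k-1$. This gives $e_k(0)\ge e_0(k)-\frac12\sum_jL_j$, which together with~\eqref{eq:ends} proves~\eqref{eq:transfer}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Split $V$ into $k$ blocks $W_1,\dots,W_k$ of size $r_{i-1}$. Let $R=I(Z;P\mid B)$ and $\ell=I(Z;P\mid B,W_1)$, so that $\val_{i-1}(Z\mid B)=R-A_{i-1}\ell$.

By construction, $(B,V,Y)$ and $(B,V,Z)$ have the same law. Also, $Z$ and $V$ are independent given $(P,B)$. Data processing and~\eqref{eq:split} therefore give, for every $j$,
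\begin{align}
I(Y;V\mid B,W_j)&=I(Z;V\mid B,W_j)\le I(Z;P\mid B,W_j)=\ell,\label{eq:s1}\\
I(Y;V\mid B)&=I(Z;V\mid B)\ge I(Z;W_1\mid B)=R-\ell.\label{eq:s2}
\end{align}

Let $V'$ be another fresh sample of size $r_i$, and put $J=I(Y;V\mid B,V')$. Conditionally on each value of $B$, the blocks of $V$ and $V'$ are i.i.d.\ given $P$, and $Y$ is a randomized function of $V$. We apply Lemma~\ref{lem:transfer} under this conditioning, average over $B$, and use~\eqref{eq:s1}:
\begin{equation}\label{eq:J}
J\le\frac k2\,\ell+2^{1-k}r_ib .
\end{equation}
The variable $Y$ is independent of $(P,V')$ given $(B,V)$. This has two consequences, the second of which also uses~\eqref{eq:s2}:
\[
I(Y;P\mid B,V')\le J,\qquad I(Y;V'\mid B)=I(Y;V\mid B)-J\ge R-\ell-J .
\]
We evaluate~\eqref{eq:val2} with $V'$ as the fresh sample. By~\eqref{eq:J} and the identity $A_ir_i=k^{2m}s$,
\[
\val_i(Y\mid B)\ge R-\ell-A_iJ\ge R-\Big(1+\frac{kA_i}2\Big)\ell-\tau .
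\]
Since $kA_i\ge2$, we have $1+kA_i/2\le kA_i=A_{i-1}$, which completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:summary}}\label{app:summary}
Let $\Lambda=\Lambda(sb/\eta)\ge3$. We run Algorithm~\ref{alg} with
\[
k=\lceil64\Lambda\rceil,\qquad m=\big\lceil\sqrt{\Lambda/\ln\Lambda}\,\big\rceil,\qquad K=\big\lceil k^2e^{\Lambda/m}\big\rceil,
\]
and set $A=A_0=k^m$. Then $r_0=As$.

\textbf{Step 1: Number of points.} The algorithm uses $n=K\sum_{i=1}^mr_i\le2Kk^{2m}s$ points. Moreover,
\[
\ln(2Kk^{2m})=O(\Lambda/m+m\ln k)=O\big(\sqrt{\Lambda\ln\Lambda}\big).
\]
Hence $n\le s\,\Gamma(sb/\eta)$. Each $Y$ is generated from the current summary and unused points only, so the output is an $n$-point summary.

\textbf{Step 2: The final potential is small.} In stage $i$, Lemma~\ref{lem:step} and~\eqref{eq:drop} give
\[
\Phi_i(B^{j+1})\le\Phi_i(B^j)-\Phi_{i-1}(B^j)+2\tau .
\]
Summing over $j<K$ and using $\Phi_i\ge0$, we obtain
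\[
\min_{j<K}\Phi_{i-1}(B^j)\le\Phi_i(B^0)/K+2\tau .
\]
Initially $\Phi_m\le k^{2m}sb$ by~\eqref{eq:range}. Since $K\ge2$ and $sb=\eta e^{\Lambda-3}$, the output satisfies
\[
\Phi_0(B)\le sb\,(k^2/K)^m+4\tau\le\eta e^{-3}\Big(1+8\exp(\Lambda+2m\ln k-k\ln2)\Big).
\]
We have $m\le2\sqrt\Lambda\le\sqrt k/4$ and $\ln k\le\sqrt k$. Hence $\Lambda+2m\ln k\le k/64+k/2<k\ln2$, and
\begin{equation}\label{eq:phi0}
\Phi_0(B)\le9e^{-3}\eta\le\eta .
\end{equation}

\textbf{Step 3: From the potential to estimation.} We may assume $M>0$. Let $Z=\theta/M+N$, where $N$ is an independent standard Gaussian vector. Mutual information is at most the average divergence to any reference law determined by the conditioning variables. Using the Gaussian centered at $\hat\theta/M$ as the reference gives
\begin{equation}\label{eq:up}
I(Z;P\mid B,W)\le\frac{\E\|\theta-\hat\theta\|^2}{2M^2}.
\end{equation}

Let $p_\theta$ be the density of $Z$ given $(P,B)$, and let $\bar p$ be its density given $B$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $B$. We use two facts. First, $\mathrm{KL}(p\|\bar p)\ge\|\sqrt p-\sqrt{\bar p}\|_{L^2}^2$. Second, $\E\|X-c\|^2\ge\frac12\E\|X-X'\|^2$ for i.i.d.\ elements $X,X'$ of a Hilbert space and any fixed $c$. These give
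\[
I(Z;P\mid B)\ge\tfrac12\E\big\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\big\|_{L^2}^2=\E\Big[1-\exp\Big(-\frac{\|\theta-\theta'\|^2}{8M^2}\Big)\Big].
\]
Since $\|\theta-\theta'\|\le M$ and $1-e^{-y}\ge\frac89y$ for $0\le y\le\frac18$, we get
\begin{equation}\label{eq:low}
I(Z;P\mid B)\ge\frac{\E\|\theta-\theta'\|^2}{9M^2}=\frac{2\,\E\|\theta-\E[\theta\mid B]\|^2}{9M^2}.
\end{equation}

The quantity $I(Z;P\mid B)$ is the supremum of $I(\tilde Z;P\mid B)$ over finite quantizations $\tilde Z$ of $Z$~\cite{ct}. By data processing, every such $\tilde Z$ satisfies~\eqref{eq:up}. Thus~\eqref{eq:phi0}--\eqref{eq:low} imply
\[
\eta\ge\frac{2\,\E\|\theta-\E[\theta\mid B]\|^2}{9M^2}-\frac{A\,\E\|\theta-\hat\theta\|^2}{2M^2}.
\]
Rearranging proves~\eqref{eq:summary}, since $9/4\le3$ and $9/2\le5$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first record the minimax step. An \emph{$n$-point rule} is a randomized map from $\X^n$ to a finite subset of an action set.

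\begin{lemma}\label{lem:minimax}
Let $\mathcal P\subseteq\Pi$. Let $c(P,a)\in[0,c_0]$ be a cost that is $c_0$-Lipschitz in $P$, in the $\ell_1$ norm, for every action $a$. Suppose that, for every finitely supported prior on $\mathcal P$, some $n$-point rule has average cost at most $v$. Then, for every $v'>v$, some $n$-point rule has expected cost at most $v'$ at every $P\in\mathcal P$.
\end{lemma}
\begin{proof}
Since $\|P^{\otimes n}-P'^{\otimes n}\|_1\le n\|P-P'\|_1$, the expected cost of every rule is $(n+1)c_0$-Lipschitz in $P$. Let $v''=(v+v')/2$, and let $\mathcal P_0\subseteq\mathcal P$ be a finite net of radius $(v'-v'')/((n+1)c_0)$. It suffices to find a rule whose expected cost is below $v''$ on $\mathcal P_0$.

Rules can be mixed, so their vectors of expected costs form a convex subset of $\R^{\mathcal P_0}$. Suppose that this set misses the open convex set $\{y:\max_Py_P<v''\}$. Then a hyperplane separates the two sets. Its normal is nonnegative, because the second set is unbounded below in each coordinate. After normalization, the normal is a prior under which every rule has average cost at least $v''>v$. This contradicts the hypothesis.
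\end{proof}

Let $\mathcal P$ be the set of distributions satisfying Assumption~\ref{as:var}. For $Q\in\Pi$, define
\[
G_Q(\xi)=\nabla f(\mathsf{x}(Q);\xi),\qquad c(P,Q)=\|PG_Q-QG_Q\|^2 .
\]
By Assumption~\ref{as:range}, $c\le M^2$ and $c$ is $2M^2$-Lipschitz in $P$.

Fix a finitely supported prior on $\mathcal P$. Let $B$ be the summary of Theorem~\ref{thm:summary} with
\[
s=1+\lfloor48\sigma^2/\eps^2\rfloor,\qquad\eta=\eps^2/(80M^2),
\]
and output $Q=\E[P\mid B]$. Put $\theta=PG_Q$. For each value of $B$, the range of $\theta$ has diameter at most $M$. Since $G_Q$ is determined by $B$, we have $\E[\theta\mid B]=QG_Q$.

Let $\hat\theta$ be the average of $G_Q$ over a fresh sample of size $As$. Assumption~\ref{as:var} gives $\E\|\theta-\hat\theta\|^2\le\sigma^2/(As)$. By~\eqref{eq:summary},
\[
\E\,c(P,Q)\le\frac{3\sigma^2}s+5M^2\eta\le\frac{\eps^2}8 .
\]
The number of points does not depend on the prior. Lemma~\ref{lem:minimax} with $v'=\eps^2/4$ therefore gives one rule that satisfies~\eqref{eq:gap} for all $P\in\mathcal P$. Since $\sigma,\eps\le M$, we have $sb/\eta=O((bM/\eps)^4)$, and~\eqref{eq:n} follows.

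It remains to exhibit a solver. The function $F_Q(\bx)+\frac\eps2\sqrt{1+\|\bx\|^2}$ is differentiable, and it tends to infinity with $\|\bx\|$ because $F_Q$ is bounded below. It therefore has a minimizer, at which $\|\nabla F_Q\|\le\eps/2$. For any solver with this guarantee, \eqref{eq:gap} and Minkowski's inequality give $(\E\|\nabla F_P(\hat\bx)\|^2)^{1/2}\le\eps$.\hfill$\square$

\section{Proofs of Corollary~\ref{cor:real} and Proposition~\ref{prop:lower}}\label{app:cor}
\textbf{Corollary~\ref{cor:real}.} Let $\X_0$ be a maximal $\eps/(2\Theta)$-separated subset of $\X$. Comparing volumes gives $|\X_0|\le(1+4\Theta\rho/\eps)^q$. The DC rounds each offloaded point to a nearest point of $\X_0$. Let $P_0$ be the law of a rounded point. By~\eqref{eq:theta}, rounding changes each gradient by at most $\eps/2$. Hence $\|\nabla F_P(\bx)-\nabla F_{P_0}(\bx)\|\le\eps/2$ for all $\bx$.

For independent $\xi,\xi'\sim P$, the gradient variance under $P$ is
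\[
\tfrac12\E\|\nabla f(\bx;\xi)-\nabla f(\bx;\xi')\|^2\le\tfrac12\Theta^2\,\E\|\xi-\xi'\|^2\le\Theta^2\tilde\sigma^2 .
\]
So $P_0$ satisfies Assumption~\ref{as:var} with $\sigma=\Theta\tilde\sigma+\eps/2$, and Assumption~\ref{as:range} holds with $M=2\Theta\rho\ge\sigma$. Apply Theorem~\ref{thm:main} on $\X_0$ with accuracy $\eps/2$ and $b=\lceil q\log_2(1+4\Theta\rho/\eps)\rceil$. The argument of $\Gamma$ is bounded by a fixed polynomial in $q\Theta\rho/\eps$. Minkowski's inequality then gives the claim.\hfill$\square$

\textbf{Proposition~\ref{prop:lower}.} Let $\X=\{-1,1\}$ and $f(x;\xi)=x^2/2-\sigma\xi x$. Put $u=4\eps/\sigma\le1/2$, and let $P_\pm$ have mean $\pm u$. Both distributions satisfy Assumption~\ref{as:var}, and $F_{P_\pm}'(x)=x\mp4\eps$.

By Markov's inequality, a successful scheme outputs a point with the correct sign with probability at least $15/16$ under each distribution. Hence $P_+^{\otimes n}$ and $P_-^{\otimes n}$ are at total variation distance at least $7/8$. Pinsker's inequality gives $n\,\mathrm{KL}(P_+\|P_-)\ge1$. Finally, $\mathrm{KL}(P_+\|P_-)=u\ln\frac{1+u}{1-u}\le4u^2=64\eps^2/\sigma^2$.\hfill$\square$

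\section{Proof of Theorem~\ref{thm:sq}}\label{app:sq}
Set
\[
\kappa=\sqrt{\delta/(176T)},\qquad\lambda=(2/\alpha)\ln(1/\kappa),\qquad s=\lceil48\lambda^2\rceil,\qquad\eta=\kappa^2 .
\]
Fix a finitely supported prior on $\Pi$, and let $B$ be the summary of Theorem~\ref{thm:summary}. The number of points is at most $\alpha^{-2}\Gamma(bT/(\alpha\delta))$ after adjusting $C$. Answer each request $g_t$ by a median $a_t$ of $Pg_t$ given $B$. The entire execution is then a function of $B$.

Fix $t$ and a sign. Let $D=\pm(Pg_t-a_t)$ and
\[
\theta=\min\{1,\exp(\lambda(D-\alpha/2))\}\in(0,1].
\]
Define $\hat\theta$ in the same way, replacing $Pg_t$ by the average of $g_t$ over a fresh sample of size $As$. Let $\zeta$ be the error of this average. Then $|\ln\hat\theta-\ln\theta|\le\lambda|\zeta|$, so
\[
(\hat\theta-\theta)^2\le\theta^2\big(e^{\lambda|\zeta|}-1\big)^2\le\theta^2\big(e^{2\lambda\zeta}+e^{-2\lambda\zeta}-2\big).
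\]
Hoeffding's lemma gives $\E[e^{\pm2\lambda\zeta}\mid P,B]\le e^{\lambda^2/(2As)}\le1+\lambda^2/(As)$. Hence $\E(\hat\theta-\theta)^2\le\frac{2\lambda^2}{As}\E\theta^2$, and~\eqref{eq:summary} with $M=1$ yields
\begin{equation}\label{eq:v1}
\E\big(\theta-\E[\theta\mid B]\big)^2\le\tfrac18\E\theta^2+5\kappa^2 .
\end{equation}

Let $\theta'$ be a conditionally independent copy of $\theta$ given $B$. Since $a_t$ is a median, $\theta'\le e^{-\lambda\alpha/2}=\kappa$ with conditional probability at least $1/2$. Write $y_+=\max\{y,0\}$. Using $\theta^2\le2(\theta-\kappa)_+^2+2\kappa^2$, we obtain
\begin{equation}\label{eq:v2}
\E\big(\theta-\E[\theta\mid B]\big)^2=\E(\theta-\theta')_+^2\ge\tfrac12\E(\theta-\kappa)_+^2\ge\tfrac14\E\theta^2-\tfrac12\kappa^2 .
\end{equation}
Combining~\eqref{eq:v1} and~\eqref{eq:v2} gives $\Pr[D\ge\alpha/2]\le\E\theta^2\le44\kappa^2$. By a union bound over $t$ and the two signs, all errors are below $\alpha/2$ except with probability $88T\kappa^2=\delta/2$.

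Now apply Lemma~\ref{lem:minimax} with executions of the routine as actions and with the cost
\[
\min\Big\{1,\ \Big(\frac2\alpha\max_t|a_t-Pg_t|-1\Big)_+\Big\}.
\]
This cost is $(2/\alpha)$-Lipschitz in $P$. We have shown that, under every finitely supported prior, some rule has average cost at most $\delta/2$. Thus one rule has expected cost at most $\delta$ at every $P\in\Pi$. The cost equals $1$ whenever some error exceeds $\alpha$, which proves the theorem.\hfill$\square$

\end{document}
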